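\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sgn}

\title{Over-parameterized Adversarial Training:\\ A Short Proof in Function Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Plevrakis, Du, Li, Song and Arora showed that, on well-separated data, adversarial training brings a two-layer ReLU network of polynomial width to small robust training loss in polynomially many steps. Their proof constructs a robust network near the initialization and compares training with it through a linearized network. We give a short, self-contained proof of the full theorem that needs neither object. The key step is to replay the adversarial examples and loss derivatives of the actual run in the feature space of the limiting kernel. One concentration lemma shows that the network follows this replay, and in the feature space a robust predictor is given by an explicit formula.
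\end{abstract}

\section{Introduction}

Adversarial training~\cite{madry} alternates between perturbing the training inputs to hurt the current network and taking a gradient step on the perturbed data. The objective is not convex and the data change at every step, yet wide networks reach small robust training loss. Gao et al.~\cite{gao} proved a result of this kind for a width exponential in the input dimension $d$. Zhang et al.~\cite{zhang} then showed that, for $n$ examples with separation parameter $\gamma$, a ReLU network of width $\poly(d,(n/\epsilon)^{1/\gamma})$ reaches robust loss $\epsilon$.

Their argument, the only proof of that theorem known to us, takes place in weight space. It approximates the network uniformly by a linear ``pseudo-network'', couples the gradients of the two, and constructs finite-width weights that fit the data robustly. Each of these three steps has its own covering argument. The last also relies on a polynomial approximation of the sign function~\cite{frostig}, its compression by Chebyshev polynomials~\cite{sachdeva}, and a representation of polynomials by random indicator features~\cite{all}. \emph{Must one build a robust network in order to show that training finds one?} We show that one need not.

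\paragraph{Our contributions:}
\begin{itemize}
\item We prove the main theorem of~\cite{zhang} in full, from three short lemmas and two telescoping sums. The proof has no pseudo-network, no gradient coupling and no random-feature construction, and it uses one covering argument. Its tools are Hoeffding's inequality, Gaussian tail bounds, the volume bound for nets, and Cauchy's estimate for Taylor coefficients.
\item A change of variable in the same proof makes the width polynomial in $1/\gamma$ when the perturbation radius is at most a third of the distance between examples. Such a bound for small radii was asked for in~\cite[Section~7]{zhang}.
\end{itemize}

\paragraph{Paper structure.}
Section~\ref{sec:related} credits earlier ideas, Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:main} states the result. Section~\ref{sec:overview} presents the two halves of the argument. Section~\ref{sec:proof} proves and combines them, with the concentration estimate deferred to Appendix~\ref{app:conc}.

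\section{Related Works}\label{sec:related}

\paragraph{Convergence of adversarial training.}
The view of adversarial training as online gradient descent is due to~\cite{gao}, who also used the kernel's Hilbert space to find a robust function before converting it into a finite network. Our last computation is the standard regret bound of Zinkevich~\cite{zinkevich}. From~\cite{zhang} we keep three ideas: fitting the labels by one approximate step function per example, exploiting the constant input coordinate, and combining a fine net with Gaussian anti-concentration. Li and Telgarsky~\cite{li} treat general distributions, for the logistic loss and an optimal adversary, with bounds in terms of a reference network.

\paragraph{Convergence via over-parameterization.}
Following the outputs of a wide network instead of its weights goes back to Jacot et al.~\cite{jacot} and Du et al.~\cite{du}. Nitanda and Suzuki~\cite{nitanda} compare stochastic gradient descent on a network with its kernel counterpart. Fu and Wang~\cite{fu} compare adversarial training with a linearized version in the infinite-width limit, for smooth activations, smooth losses and a gradient-flow attack. In those two works the comparison process responds to its own predictions. Ours copies the examples and derivatives of the real run, so it needs no smoothness of the loss and no regularity of the adversary.

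\paragraph{Approximation by analytic functions.}
Arora et al.~\cite{arora} bounded the kernel norm of polynomials using the arcsine series. Agarwala et al.~\cite{agarwala} extended this to analytic functions, with a constant coordinate supplying the missing powers. Lemma~\ref{lem:analytic} is a version of their argument, proved here in full. Smoothing by powers of $(\sin w)/w$, as in Lemma~\ref{lem:step}, is a classical device of Jackson and de la Vall\'ee Poussin; see~\cite{achieser}.

\section{Preliminaries}\label{sec:pre}

The setting is that of~\cite{zhang}.

\subsection{Notations}
All norms are Euclidean or Hilbert norms, $e_d$ is the last coordinate vector of $\R^d$, and $C$ denotes a sufficiently large absolute constant. We put $\sigma(u)=\max\{u,0\}$ and $\sigma'(u)=\ind\{u\ge0\}$. Inputs lie in $\X=\{x\in\R^d:\|x\|=1,\ \ip{e_d}{x}=1/2\}$, and $\cB(x,\rho)=\{x'\in\X:\|x'-x\|\le\rho\}$.

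\subsection{Two-layer ReLU network}
The network is
\[
f_W(x)=\sum_{r=1}^m a_r\,\sigma(\ip{W_r}{x}+b_r).
\]
At initialization all parameters are independent. Each $a_r$ is uniform on $\{\pm m^{-1/3}\}$, and each $b_r$ and each entry of $W^{(0)}$ has law $\mathcal N(0,1/m)$. Only $W$ is trained.

\subsection{Adversary and robust loss}
The training set consists of $(x_1,y_1),\dots,(x_n,y_n)\in\X\times[-1,1]$. The loss $\ell(\cdot,y)$ is nonnegative, convex and $1$-Lipschitz, with $\ell(y,y)=0$. A \emph{$\rho$-bounded adversary} is any map $\cA$ with $\cA(x,y,f)\in\cB(x,\rho)$. Its robust training loss is
\[
\cL_\cA(f)=\frac1n\sum_{i=1}^n\ell\bigl(f(\cA(x_i,y_i,f)),y_i\bigr).
\]

\subsection{Well-separated training sets}
\begin{definition}
For $\gamma>0$, the training set is \emph{$\gamma$-separable} if there is $\delta>0$ with $\delta(\delta-2\rho)\ge\gamma$ and $\|x_i-x_j\|\ge\delta$ whenever $i\ne j$.
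\end{definition}
We assume $n\ge2$, so that $2\rho<\delta\le2$ and $\gamma\le4$.\footnote{For $n=1$, Lemma~\ref{lem:analytic} with the constant function $q=y_1$ gives Theorem~\ref{thm:exist} with $R=24$, and the rest of the proof is unchanged.}

\subsection{Adversarial training algorithm}
Write $f_t=f_{W^{(t)}}$. In round $t=0,1,\dots$ the adversary produces $\tilde x_{t,i}=\cA(x_i,y_i,f_t)$. Let $c_{t,i}\in[-1,1]$ be the derivative, or any subgradient, of $\ell(\cdot,y_i)$ at $f_t(\tilde x_{t,i})$. The gradient step with learning rate $\eta$ on these examples is
\begin{equation}\label{eq:update}
W_r^{(t+1)}=W_r^{(t)}-\frac{\eta a_r}{n}\sum_{i=1}^n c_{t,i}\,\sigma'\bigl(\ip{W_r^{(t)}}{\tilde x_{t,i}}+b_r\bigr)\,\tilde x_{t,i}.
\end{equation}
The output is $W^{(1)},\dots,W^{(T)}$. Throughout, $h=\eta m^{1/3}$.

\section{Main Result}\label{sec:main}

The following is Theorem~4.1 of~\cite{zhang}, with explicit parameters.

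\begin{theorem}\label{thm:main}
Let the training set be $\gamma$-separable and let $\epsilon\in(0,1)$. There are
\[
R=\poly\bigl((n/\epsilon)^{1/\gamma}\bigr)
\quad\text{and}\quad
M_0=C\max\{d^4,R^{24}\epsilon^{-18}\}=\poly\bigl(d,(n/\epsilon)^{1/\gamma}\bigr)
\]
with the following property. Let $m\ge M_0$, $T=\lceil 8R^2/\epsilon^2\rceil$ and $\eta=\epsilon m^{-1/3}$. With probability at least $1-\exp(-m^{1/3}/8)$ over the initialization, training against any $\rho$-bounded adversary $\cA$ gives
\[
\min_{1\le t\le T}\cL_\cA(f_t)\le\frac1T\sum_{t=1}^T\cL_\cA(f_t)\le\epsilon .
\]
\end{theorem}

\section{Proof Overview}\label{sec:overview}

\subsection*{Kernel features}
For $x,x'\in\X$ define the unit vector $\hat x=(x,1)/\sqrt2\in\R^{d+1}$ and put
\[
s(x,x')=\ip{\hat x}{\hat x'}=\frac{1+\ip{x}{x'}}{2}=1-\frac{\|x-x'\|^2}{4}\in[0,1].
\]
Let $z_r(x)=\sqrt m\,(\ip{W_r^{(0)}}{x}+b_r)\sim\mathcal N(0,2)$. This is the inner product of $\sqrt2\,\hat x$ with a standard Gaussian vector. By rotation invariance, the probability that $z_r(x)$ and $z_r(x')$ are both nonnegative is
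\begin{equation}\label{eq:P}
P(x,x')=\frac{\pi-\angle(\hat x,\hat x')}{2\pi}
=\frac14+\frac{\arcsin s(x,x')}{2\pi}
=\sum_{l\in J}\kappa_l\,s(x,x')^l,
\end{equation}
where $J=\{0\}\cup\{1,3,5,\dots\}$. The arcsine series gives $\kappa_0=1/4$ and, for odd $l$,
\[
\kappa_l=\frac{1}{2\pi l\,2^{l-1}}\binom{l-1}{(l-1)/2}\ge\frac1{2\pi l^2},
\]
since the binomial coefficient is the largest of $l$ terms summing to $2^{l-1}$. In the Hilbert space $\cH=\bigoplus_{l\in J}\R^d\otimes(\R^{d+1})^{\otimes l}$, define $\Phi(x)=(\sqrt{\kappa_l}\;x\otimes\hat x^{\otimes l})_{l\in J}$. Then
\begin{equation}\label{eq:kernel}
\ip{\Phi(x)}{\Phi(x')}=\ip{x}{x'}\,P(x,x'),\qquad \|\Phi(x)\|^2=\tfrac12 .
\end{equation}
This is the neural tangent kernel of the network. It does not depend on $m$ or on the initialization.

\subsection*{Replaying the run}
Given a run of~\eqref{eq:update}, define its \emph{replay} in $\cH$ by
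\begin{equation}\label{eq:replay}
v_0=0,\qquad v_{t+1}=v_t-hg_t,\qquad g_t=\frac1n\sum_{i=1}^n c_{t,i}\,\Phi(\tilde x_{t,i}).
\end{equation}
Here $\tilde x_{t,i}$ and $c_{t,i}$ are those of the real network. A discrepancy between the network and the replay is therefore never fed back into either of them, and the errors of successive steps only add up.

\begin{theorem}\label{thm:track}
Let $m\ge Cd^4$ and $hT\ge1$. With probability at least $1-\exp(-m^{1/3}/8)$, for every adversary, every $0\le t\le T$ and every $x\in\X$,
\[
|f_t(x)-\ip{v_t}{\Phi(x)}|\le6(hT)^2m^{-1/6}.
\]
\end{theorem}

\subsection*{Existence of a robust predictor of small norm}
The second half is deterministic and involves no network.

\begin{theorem}\label{thm:exist}
Let the training set be $\gamma$-separable and let $\epsilon\in(0,1)$. Put $k=\lceil\log_4(12n/\epsilon)\rceil$ and $R=24n\,e^{96k/\gamma}$. There is $v^*\in\cH$ with $\|v^*\|\le R$ such that
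\[
|\ip{v^*}{\Phi(x)}-y_i|\le\epsilon/4\qquad\text{for all $i$ and all }x\in\cB(x_i,\rho).
\]
\end{theorem}

Since $n/\epsilon\ge2$ and $\gamma\le4$, both $R$ and $1/\epsilon$ are at most $(n/\epsilon)^{O(1/\gamma)}$, as Theorem~\ref{thm:main} requires. That theorem will follow because every round with large robust loss moves $v_t$ closer to $v^*$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Robust fitting with entire functions}

We first write down an approximate step function. Besides its accuracy, only its size on one circle will matter.

\begin{lemma}\label{lem:step}
Let $\alpha\in[0,1]$ and $\Delta>0$, and let $k\ge1$ be an integer. There is an entire function $q$, real on $\R$, such that
\begin{enumerate}
\item $|q(u)-\ind\{u>\alpha\}|\le3\cdot4^{-k}$ for real $u$ with $|u-\alpha|\ge\Delta$;
\item $|q(u)|\le e^{12k/\Delta}$ for complex $u$ with $|u|=2$.
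\end{enumerate}
\end{lemma}

\begin{proof}
Take
\[
q(u)=\frac12+\frac1Z\int_0^{2(u-\alpha)/\Delta}\Bigl(\frac{\sin w}{w}\Bigr)^{2k}dw,
\qquad
Z=\int_{\R}\Bigl(\frac{\sin w}{w}\Bigr)^{2k}dw .
\]
Since $(\sin w)/w\ge1-|w|$ on $[-1,1]$, we have $Z\ge2/(2k+1)$. The integrand is even, so the error in the first claim is at most
\[
\frac1Z\int_2^\infty w^{-2k}\,dw\le\frac{2k+1}{2k-1}\,4^{-k}\le3\cdot4^{-k}.
\]
For $|u|=2$, integrate along a straight segment, whose length is at most $6/\Delta$. The Taylor series gives $|(\sin w)/w|\le e^{|w|}$, and hence
\[
|q(u)|\le\frac12+\frac{2k+1}{2}\int_0^{6/\Delta}e^{2kw}\,dw\le e^{12k/\Delta}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:analytic}
Let $q$ be entire and real on $\R$, with $|q(u)|\le Q$ for $|u|=2$. For each $x'\in\X$ there is $v\in\cH$ with $\|v\|\le24Q$ and $\ip{v}{\Phi(x)}=q(s(x',x))$ for all $x\in\X$.
\end{lemma}

\begin{proof}
For $l\in J$ and $w\in\R^d$, consider the vector of $\cH$ whose only nonzero block is $\kappa_l^{-1/2}\,w\otimes(\hat x')^{\otimes l}$. Its norm is at most $3(l+1)\|w\|$, and its inner product with $\Phi(x)$ is $\ip{w}{x}\,s(x',x)^l$. On $\X$ we have
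\[
\ip{2e_d}{x}=1\qquad\text{and}\qquad\ip{e_d+x'/2}{x}=s(x',x).
\]
Every integer $j\ge0$ equals $l$ or $l+1$ for some $l\in J$. One of these two choices of $w$ therefore gives $\psi_j\in\cH$ with
\begin{equation}\label{eq:monomial}
\ip{\psi_j}{\Phi(x)}=s(x',x)^j,\qquad\|\psi_j\|\le6(j+1).
\end{equation}
Write $q(u)=\sum_jq_ju^j$. Cauchy's estimate gives $|q_j|\le Q2^{-j}$. So $v=\sum_jq_j\psi_j$ converges, represents $q(s(x',\cdot))$, and has norm at most $6Q\sum_j(j+1)2^{-j}=24Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
If $x\in\cB(x_i,\rho)$ and $j\ne i$, then
\[
s(x_i,x)\ge s_+:=1-\frac{\rho^2}{4},\qquad s(x_j,x)\le s_-:=1-\frac{(\delta-\rho)^2}{4}.
\]
The gap is $s_+-s_-=\delta(\delta-2\rho)/4\ge\gamma/4$. Take $q$ from Lemma~\ref{lem:step} with $\alpha=(s_++s_-)/2$ and $\Delta=\gamma/8$. On each $\cB(x_i,\rho)$, the function $\sum_{j=1}^ny_j\,q(s(x_j,x))$ is within $3n4^{-k}\le\epsilon/4$ of $y_i$. By Lemma~\ref{lem:analytic}, this function equals $\ip{v^*}{\Phi(x)}$ for some $v^*$ with $\|v^*\|\le24n\,e^{96k/\gamma}$.
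\end{proof}

\subsection{The network follows its replay}

Given $\tau>0$, call $p\in[0,1]^m$ a \emph{pattern at $x$} if $p_r=1$ whenever $z_r(x)>\tau$ and $p_r=0$ whenever $z_r(x)<-\tau$. A pattern thus agrees with the initial activations, except that it is arbitrary on neurons near their threshold. The next lemma is the only place where probability enters. Appendix~\ref{app:conc} proves it by a union bound over a net.

\begin{lemma}\label{lem:conc}
Let $m\ge Cd^4$ and $\tau\ge m^{-1/6}$. With probability at least $1-\exp(-m^{1/3}/8)$, for all $x,x'\in\X$ and all patterns $p$ at $x$ and $p'$ at $x'$,
\[
|f_0(x)|\le2m^{-1/6}\qquad\text{and}\qquad\Bigl|\frac1m\sum_{r=1}^mp_rp'_r-P(x,x')\Bigr|\le4\tau .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Work on the event of Lemma~\ref{lem:conc} with $\tau=hTm^{-1/6}$. By~\eqref{eq:update}, one step moves $W_r$ by at most $\eta m^{-1/3}=hm^{-2/3}$. So the pre-activations $u_{t,r}(x)=\ip{W_r^{(t)}}{x}+b_r$ satisfy
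\begin{equation}\label{eq:move}
|\sqrt m\,u_{t,r}(x)-z_r(x)|\le\tau\qquad(0\le t\le T,\ x\in\X).
\end{equation}
Fix $t<T$ and $x\in\X$, and put
\[
p_r=\int_0^1\sigma'\bigl((1-\theta)u_{t,r}(x)+\theta u_{t+1,r}(x)\bigr)\,d\theta,
\qquad
p_r^{(i)}=\sigma'\bigl(u_{t,r}(\tilde x_{t,i})\bigr).
\]
By~\eqref{eq:move}, $p$ is a pattern at $x$ and $p^{(i)}$ is a pattern at $\tilde x_{t,i}$. The number $p_r$ is the average slope of $\sigma$ along the step, and $\eta a_r^2=h/m$. Hence~\eqref{eq:update} gives the exact identity
\[
f_{t+1}(x)-f_t(x)=\sum_{r=1}^ma_rp_r\ip{W_r^{(t+1)}-W_r^{(t)}}{x}
=-\frac hn\sum_{i=1}^nc_{t,i}\ip{x}{\tilde x_{t,i}}\cdot\frac1m\sum_{r=1}^mp_rp_r^{(i)} .
\]
For the replay, \eqref{eq:kernel} and~\eqref{eq:replay} give
\[
\ip{v_{t+1}-v_t}{\Phi(x)}=-\frac hn\sum_{i=1}^nc_{t,i}\ip{x}{\tilde x_{t,i}}\cdot P(x,\tilde x_{t,i}).
\]
By Lemma~\ref{lem:conc}, the two increments differ by at most $4h\tau$. After at most $T$ steps the total error is at most $|f_0(x)|+4hT\tau\le6(hT)^2m^{-1/6}$.
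\end{proof}

\subsection{Putting it all together}\label{sec:together}

Take $R$ and $v^*$ from Theorem~\ref{thm:exist}. We prove the conclusion of Theorem~\ref{thm:main} whenever
\[
0<h\le\epsilon,\qquad hT\ge8R^2/\epsilon,\qquad m\ge\max\bigl\{Cd^4,\ (24(hT)^2/\epsilon)^6\bigr\}.
\]
This covers the stated parameters, for which $h=\epsilon$ and $8R^2/\epsilon\le hT\le9R^2/\epsilon$.

Work on the event of Theorem~\ref{thm:track}, whose error bound is now at most $\epsilon/4$. For $t\le T$, the residual $f_t(\tilde x_{t,i})-y_i$ is then within $\epsilon/2$ of $\ip{v_t-v^*}{\Phi(\tilde x_{t,i})}$. Convexity and $\ell(y_i,y_i)=0$ give the first inequality below, and~\eqref{eq:replay} gives the equality:
\begin{align*}
\cL_\cA(f_t)
&\le\frac1n\sum_{i=1}^nc_{t,i}\bigl(f_t(\tilde x_{t,i})-y_i\bigr)
\le\ip{g_t}{v_t-v^*}+\frac\epsilon2\\
&=\frac{\|v_t-v^*\|^2-\|v_{t+1}-v^*\|^2}{2h}+\frac h2\|g_t\|^2+\frac\epsilon2 .
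\end{align*}
We have $\|g_t\|^2\le1/2$ by~\eqref{eq:kernel}, and so $\|v_1-v^*\|\le h+R\le2R$. Averaging over $t=1,\dots,T$ gives
\[
\frac1T\sum_{t=1}^T\cL_\cA(f_t)\le\frac{2R^2}{hT}+\frac h4+\frac\epsilon2\le\epsilon .
\]
This proves Theorem~\ref{thm:main}.\qed

\section{Conclusion and discussion}

Convergence of adversarial training follows from a robust predictor in the kernel's feature space, and that predictor never has to be turned into a network. The existence of a robust network near initialization, which is the central step of~\cite{zhang} (their Theorem~5.3), becomes a consequence. Indeed, Theorem~\ref{thm:main} for the loss-maximizing adversary yields an iterate with worst-case robust loss at most $\epsilon$, and each of its neurons has moved by at most $(9R^2/\epsilon)m^{-2/3}$.

The separation enters only through Theorem~\ref{thm:exist}, so a better bound there carries over at once. Appendix~\ref{app:poly} gives one, which is not needed for the proof above.

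\begin{proposition}\label{prop:poly}
Theorems~\ref{thm:exist} and~\ref{thm:main} also hold with $R=\lceil\delta^{-2}\rceil\,(n/\epsilon)^{O(\delta/(\delta-2\rho))}$. In particular, if $\rho\le\delta/3$, then width $\poly(d,n,1/\epsilon,1/\gamma)$ and $\poly(n,1/\epsilon,1/\gamma)$ steps suffice.
\end{proposition}

We do not settle whether polynomial dependence on $1/\gamma$ is possible as $\rho$ approaches $\delta/2$, and we do not treat deeper networks.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

Fix a $(1/m)$-net $N\subseteq\X$ with $|N|\le(3m)^d$, and let $\bar x$ denote a point of $N$ nearest to $x$. Except with probability $2md\,e^{-m/2}$, all entries of $W^{(0)}$ lie in $[-1,1]$. In that case
\begin{equation}\label{eq:round}
|z_r(x)-z_r(\bar x)|\le\sqrt{d/m}\le m^{-1/3}\le\tau\qquad\text{for all $r$ and all }x\in\X .
\end{equation}

\paragraph{The initial output.}
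We have $f_0(x)=m^{-5/6}\sum_r\sgn(a_r)\,\sigma(z_r(x))$. For fixed $x$ the summands are independent, and each has moment generating function
\[
\E\cosh\bigl(\lambda\sigma(z_r(x))\bigr)\le\E\cosh\bigl(\lambda z_r(x)\bigr)=e^{\lambda^2}.
\]
Their sum therefore exceeds $m^{2/3}$ in absolute value with probability at most $2\exp(-m^{1/3}/4)$. Exclude this event at every point of $N$, so that $|f_0|\le m^{-1/6}$ on $N$. By~\eqref{eq:round}, $|f_0(x)-f_0(\bar x)|\le m^{-5/6}\cdot m\cdot m^{-1/3}=m^{-1/6}$, which gives the first bound.

\paragraph{The patterns.}
Put $\xi_r=\min\{z_r(\bar x),z_r(\bar x')\}$. By~\eqref{eq:round}, all patterns $p$ at $x$ and $p'$ at $x'$ satisfy
\[
\ind\{\xi_r>2\tau\}\le p_rp'_r\le\ind\{\xi_r\ge-2\tau\}.
\]
So it suffices to show that the average over $r$ of each indicator is within $4\tau$ of $P(x,x')$. There are three errors.
\begin{itemize}
\item By Hoeffding's inequality, both averages are within $\tau$ of their means, except with probability $4\exp(-2m\tau^2)\le4\exp(-2m^{2/3})$. Exclude this event for every pair of points of $N$.
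\item Both means are within $2\tau$ of $\Pr[\xi_r\ge0]=P(\bar x,\bar x')$, because $z_r(\bar x)$ and $z_r(\bar x')$ each have density at most $1/2$.
\item By~\eqref{eq:P} and the triangle inequality for angles, $|P(\bar x,\bar x')-P(x,x')|\le1/m\le\tau$. Here we use that the angle between two unit vectors is at most $\pi/2$ times their distance.
\end{itemize}

\paragraph{The union bound.}
The excluded events have total probability at most
\[
2md\,e^{-m/2}+2(3m)^d\,e^{-m^{1/3}/4}+4(3m)^{2d}\,e^{-2m^{2/3}} .
\]
For $m\ge Cd^4$ this is at most $\exp(-m^{1/3}/8)$, because $d\ln(3m)\le m^{1/4}\ln(3m)=o(m^{1/3})$.\qed

\subsection{Proof of Proposition~\ref{prop:poly}}\label{app:poly}

In the proof of Theorem~\ref{thm:exist}, replace $s$ by $s^\nu$, where $\nu=\lceil\delta^{-2}\rceil$. Bernoulli's inequality gives $s_-^{\nu-1}\ge1-(\nu-1)\delta^2/4\ge3/4$, so the gap becomes
\[
s_+^\nu-s_-^\nu\ge\nu\,s_-^{\nu-1}(s_+-s_-)\ge\frac3{16}\cdot\frac{\delta-2\rho}{\delta}.
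\]
Take $q$ from Lemma~\ref{lem:step} with the same $k$, with $\alpha=(s_+^\nu+s_-^\nu)/2$ and with $\Delta=(\delta-2\rho)/(12\delta)$. As before, $\sum_jy_j\,q(s(x_j,x)^\nu)$ is within $\epsilon/4$ of $y_i$ on $\cB(x_i,\rho)$.

By~\eqref{eq:monomial}, the function $q(s(x',\cdot)^\nu)$ is represented by $\sum_jq_j\psi_{\nu j}$, whose norm is at most $24\nu e^{12k/\Delta}$. Hence Theorem~\ref{thm:exist} holds with
\[
R=24\,n\,\nu\,\exp\Bigl(\frac{144\,k\,\delta}{\delta-2\rho}\Bigr),
\]
and Section~\ref{sec:together} applies unchanged. Finally, $\delta^{-2}\le1/\gamma$, and $\rho\le\delta/3$ implies $\delta/(\delta-2\rho)\le3$.\qed

\end{document}
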